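# Beyond a Single Causal Graph: A Dichotomy for Asymmetric Shapley Values over Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Shapley Values (ASV) average over the topological orderings of a causal graph, but observational data identify that graph only up to Markov equivalence. We study the ASV over all orderings compatible with an equivalence class, and determine exactly which chain components allow it to be approximated efficiently. These orderings form a non-convex region. We show that when the components are block graphs, the region is the image of a convex polytope under a volume-preserving piecewise linear map. The ASV and the number of orderings can then be approximated in polynomial time, and the usual random walk on orderings mixes rapidly. Allowing any single other component makes every nontrivial approximation of the ASV NP-hard, even for bounded-degree graphs and models that read two features. We also show how to sample and approximately count the perfect elimination orderings of any chordal graph.

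**Más allá de un único grafo causal: una dicotomía para los Shapley values asimétricos**

**Resumen.** Estudiamos los ASV sobre todos los órdenes compatibles con una clase de equivalencia de Markov. Si sus componentes son grafos de bloques, estos órdenes corresponden a los símplices de un politopo convexo y los ASV pueden aproximarse en tiempo polinomial. Si se admite cualquier otra componente, toda aproximación no trivial es NP-difícil.

## 1 Introduction

Feature attribution methods explain a prediction by scoring each input variable. SHAP (Lundberg & Lee, 2017) reveals the features in a uniformly random order and credits each one with the change it produces in the expected output. It is hard to compute exactly even in simple settings (Van den Broeck et al., 2022), and it treats a cause and its effect alike. The Asymmetric Shapley Values (ASV) of Frye et al. (2019) address the second problem by keeping only the orders that agree with the available causal knowledge.

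Companeetz et al. (2026) studied how to compute the ASV when this knowledge is a directed acyclic graph (DAG). They gave exact algorithms for restricted graphs and an approximation scheme, based on sampling topological orderings, for arbitrary ones. They often take the causal graph to be the graph of the Bayesian network describing the data, and they warn that its arrows need not be causal. This difficulty is intrinsic. Markov equivalent DAGs represent the same distributions (Verma & Pearl, 1990), so observations cannot separate them without further assumptions, and yet they give different ASV.

If only the equivalence class is known, the principle of Frye et al. leads to averaging over every ordering that is topological for some DAG of the class. This gives each DAG a weight proportional to its number of topological orderings, as order-based Bayesian structure learning also does (Friedman & Koller, 2003).

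Known samplers do not produce this distribution. Those for a single DAG (Karzanov & Khachiyan, 1991; Bubley & Dyer, 1999; Wang, 2026) need the allowed orderings to be the linear extensions of one partial order. Other variants of the ASV also assume a partial order (Heskes et al., 2020; Lee et al., 2026). This fails already for the class of $a\to b\to c$, whose only constraint is that $b$ is not last. One can sample a DAG uniformly from its class (Wienöbst et al., 2022), but that gives a different score, with weights that can differ from ours by exponential factors. For DAGs without v-structures, our orderings are the reversed perfect elimination orderings of a chordal graph. Chandran et al. (2003) showed how to list them, but we know of no earlier polynomial-time sampler.

In this paper we classify the problem by its *chain components*, the graphs formed by the edges whose direction is not identified. If they are block graphs, which covers all polytrees, the ASV can be approximated in polynomial time for every efficiently evaluable model. The reason is a hidden convex polytope that extends the order polytope of Stanley (1986). Any other component supports a gadget with two stable states, and then no efficient algorithm improves on the trivial estimate zero unless NP = RP.

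Several techniques come from earlier work. Our change of variables is in the spirit of Stanley's transfer map. The step from convexity to rapid mixing follows Karzanov and Khachiyan (1991) and Dyer and Frieze (1991). Our algorithm for chordal graphs combines the clique picking of Wienöbst et al. with the union sampling of Karp et al. (1989). Reductions through two-state gadgets go back to Dyer et al. (2002) and Sly (2010). Bernstein and Tetali (2017) showed that large overlapping cliques slow down a related walk on equivalent DAGs.

## 2 Definitions

Let $X$ be a set of $n\ge2$ binary features. An *entity* is a map $e:X\to\{0,1\}$, and a *model* $M$ sends entities to $[0,1]$. Entities are distributed according to a Bayesian network $\mathcal N$ with DAG $C$, given by its conditional probability tables. We explain an entity $e$ of positive probability using

$$\nu(S)=\mathbb E\big[M(e')\mid e'(v)=e(v)\text{ for all }v\in S\big].$$

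For an ordering $\pi$ of $X$, let $\pi_{<x}$ be the set of features before $x$. We write $topos(C)$ for the set of topological orderings of $C$.

A *v-structure* is a pair of arcs $u\to v\leftarrow w$ with $u,w$ non-adjacent. Two DAGs are *Markov equivalent* if they have the same underlying undirected graph and the same v-structures. Let $[C]$ be the class of $C$. The *compatible orderings* are the elements of the disjoint union

$$ord(C)=\bigcup_{C'\in[C]}topos(C').$$

**Definition 1 (ASV of an equivalence class).**

$$\phi^{[C]}_{M,e}(x)=\frac1{|ord(C)|}\sum_{\pi\in ord(C)}\big[\nu(\pi_{<x}\cup\{x\})-\nu(\pi_{<x})\big].$$

This is Shapley's random order conditioned on being compatible. The score lies in $[-1,1]$, and it is the usual ASV when $[C]=\{C\}$. For example, a Naive Bayes graph with $m$ leaves has $2\cdot m!$ compatible orderings. The root is first in half of them and second in the other half.

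An ordering is *perfect* on an undirected graph if no induced path $u-v-w$ has $v$ last. Equivalently, the earlier neighbours of each vertex form a clique. The graphs that have such an ordering are the *chordal* graphs. An edge of $C$ is *reversible* if its direction varies within $[C]$. The *chain components* are the connected components of the graph on $X$ formed by the reversible edges.

**Fact 1** (Chickering, 1995; Andersson et al., 1997; Hauser & Bühlmann, 2012). *The chain components are chordal induced subgraphs and can be found in polynomial time. All vertices of a component $\tau$ have the same set $pa(\tau)$ of parents outside $\tau$, and the resulting parent relation between components is acyclic. The members of $[C]$ are exactly the DAGs obtained by orienting each component, independently, along a perfect ordering.*

The following more general notion also accommodates background knowledge.

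**Definition 2 (Chain system).** A *chain system* $G$ consists of a partition of $X$ into parts, a connected chordal graph on each part $\tau$, a set $pa(\tau)\subseteq X\setminus\tau$ for each part, and a set $R$ of *required arcs*, each of which orients an edge of some part. The set $ord(G)$ consists of the orderings such that:

- **(O1)** every vertex of $pa(\tau)$ precedes every vertex of $\tau$;
- **(O2)** the ordering is perfect on every part;
- **(O3)** $u$ precedes $v$ for every $u\to v$ in $R$.

By Fact 1, $ord(C)=ord(G)$ when the parts are the chain components and $R=\emptyset$. If some reversible arcs of $C$ are known to be causal, we put them in $R$ and average over $ord(G)$ in Definition 1. A part is *terminal* if it meets no set $pa(\sigma)$.

A *block* of a graph is a maximal connected subgraph without a cut vertex. A *block graph* is a graph whose blocks are all complete, such as a tree or a clique. Equivalently, it is a chordal graph with no induced *diamond*, that is, $K_4$ minus an edge.

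The *swap walk* on $ord(G)$ stays put with probability $1/2$. Otherwise it picks two consecutive positions uniformly, and exchanges their features if the result is in $ord(G)$. An *almost uniform sampler* achieves total variation error $\delta$ in time polynomial in the input size and $1/\delta$. An *FPRAS* estimates a count within relative error $\varepsilon$, with probability $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. An evaluation of $M$ counts as one step.

## 3 Theoretical Results

### 3.1 Tractability of ASV over an equivalence class

Our main result is the following classification. All proofs are in the Appendix.

**Theorem 1.** *Let $\mathcal H$ be any family of connected chordal graphs that includes the one-vertex graph. Consider the Bayesian networks whose chain components all belong to $\mathcal H$.*

1. *Suppose every graph in $\mathcal H$ is a block graph. Then $\phi^{[C]}_{M,e}(x)$ can be estimated within $\varepsilon$, with probability $1-\delta$, in time polynomial in $|\mathcal N|$, $1/\varepsilon$ and $\log(1/\delta)$. Moreover, $|ord(C)|$ has an FPRAS and the swap walk mixes in polynomial time.*
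2. *Suppose some graph in $\mathcal H$ is not a block graph. Unless NP = RP, there is no FPRAS for $|ord(C)|$, and for no fixed $\varepsilon>0$ can $\phi^{[C]}_{M,e}(x)$ be estimated within $1-\varepsilon$ in randomized polynomial time. Unconditionally, the swap walk can take exponential time to mix.*

The error in the second item is optimal, because the estimate $0$ always has error at most $1$. The first item places no restriction on the arcs between components.

### 3.2 A convex polytope for the compatible orderings

Give each feature a time $t_v\in[0,1]$, and let $\Delta_\pi$ be the simplex of time vectors that are non-decreasing along $\pi$. It has volume $1/n!$. For a single DAG, the union of these simplices is the convex order polytope. Condition (O2), however, reads

$$t_v\le\max(t_u,t_w),$$

which is not convex. The idea is to regard the times in a part as the *slopes* of another function $z$. On a block graph, the slopes of a convex function satisfy this condition, and every solution arises in this way.

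Fix a base vertex in each part. Consider the vectors $(s,z)$ with one coordinate $s_\tau$ per part and one coordinate $z_v$ per feature, where $z$ is zero at the base vertices. They form a copy of $\mathbb R^n$. For $v\in\tau$, let $N[v]$ consist of $v$ and its neighbours in $\tau$, and put

$$\Psi_v(s,z)=s_\tau+\max_{u\in N[v]}(z_v-z_u).$$

**Definition 3.** $Q(G)$ is the set of vectors $(s,z)$ such that:

- **(Q1)** $s_\tau\ge0$ for every part, $\Psi_v\le1$ for every feature, and $\Psi_v\le s_\sigma$ whenever $v\in pa(\sigma)$;
- **(Q2)** $2z_v\le z_u+z_w$ for every induced path $u-v-w$ in a part;
- **(Q3)** $z_u\le z_v$ for every $u\to v$ in $R$.

Each $\Psi_v$ is a maximum of linear functions and is only bounded from above. Hence $Q(G)$ is a convex polytope, defined by $O(n^3)$ inequalities with small integer coefficients.

**Theorem 2.** *Suppose all parts of $G$ are block graphs and $ord(G)\neq\emptyset$. Then $Q(G)$ is the union of simplices $Q_\pi$, $\pi\in ord(G)$, with disjoint interiors. On each $Q_\pi$, the map $\Psi$ is a linear volume-preserving bijection onto $\Delta_\pi$. In particular,*

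$$|ord(G)|=n!\operatorname{vol}Q(G).$$

For the class of $a\to b\to c$, with base vertex $b$, the polytope is the tetrahedron given by $s\ge0$, $z_a+z_c\ge0$, $s+z_a\le1$ and $s+z_c\le1$. Its volume is $4/6$, matching the four orderings in which $b$ is not last.

### 3.3 Approximating ASV through sampling

A convex body has no bottlenecks, and $\Psi$ transfers this property to the orderings. The sampler therefore never needs to construct the polytope.

**Proposition 1.** *If all parts of $G$ are block graphs, the swap walk is within total variation distance $\delta$ of uniform after $\lceil128\,n^4\log(n!/\delta)\rceil$ steps, from any starting ordering.*

Terminal components need not be block graphs. They are handled by a separate algorithm.

**Proposition 2.** *The perfect orderings of a connected chordal graph have an almost uniform sampler and an FPRAS. This remains true when some edges have prescribed directions that agree with at least one perfect ordering. Counting perfect orderings exactly is #P-complete.*

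Combining the two gives an algorithm for every network.

**Theorem 3.** *Let $G$ be the chain system of a network $\mathcal N$, with any set of reversible arcs of $C$ as required arcs. Let $k$ be the number of edges that lie in non-complete blocks of non-terminal components. With a factor $2^k$ in the running time, $ord(G)$ has an almost uniform sampler and an FPRAS. The ASV over $ord(G)$ can be estimated within $\varepsilon$, with probability $1-\delta$, in time*

$$2^k\operatorname{poly}\big(|\mathcal N|,1/\varepsilon,\log(1/\delta)\big).$$

Inference in $\mathcal N$ need not be tractable. We only condition on prefixes of compatible orderings, and these conditional distributions can be sampled one component at a time.

### 3.4 Intractability beyond block graphs

Consider two non-adjacent vertices $a,b$, both joined to a clique of size $\ell$. The perfect time vectors with deadlines $t_a\le\alpha$ and $t_b\le\beta$ have volume

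$$F_0(\alpha,\beta)=\int_0^\alpha\!\!\int_0^\beta\max(t_a,t_b)^\ell\,dt_b\,dt_a
=\frac{\alpha^{\ell+1}\beta}{\ell+1}+\frac{\ell\,\beta^{\ell+2}}{(\ell+1)(\ell+2)}\qquad(\alpha\ge\beta).$$

Regarded as a function on $[0,\infty)^2$, it is symmetric and homogeneous of degree $\ell+2$. For small $u>0$,

$$F_0(1+u,1-u)=\frac2{\ell+2}+(\ell-1)u^2+O(u^3).\tag{1}$$

For $\ell=1$ the graph is a path and the quadratic term vanishes. From $\ell=2$ on, which is the diamond, unequal deadlines leave more volume than equal ones. Many copies sharing the same deadlines must therefore choose which deadline comes first, and these choices can encode a cut.

**Theorem 4.** *Fix a connected chordal graph $H$ that is not a block graph. Consider the DAGs whose chain components are single vertices or copies of $H$.*

1. *Let $0<\varepsilon<1$. Unless NP = RP, no randomized polynomial-time algorithm estimates $\phi^{[C]}_{M,e}(x)$ within $1-\varepsilon$ with probability $2/3$. This holds even if $M$ tests the equality of two features and the degrees are bounded by a constant depending on $H$ and $\varepsilon$.*
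2. *There is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm estimates $|ord(C)|$ within a factor $\exp(cn)$ with probability $2/3$.*
3. *On an infinite family of these DAGs, the swap walk has mixing time $\exp(\Omega(n))$.*

## 4 Conclusions and open questions

The ASV can be approximated efficiently without knowing the direction of the reversible edges, provided that those edges induce no diamond. As a condition on the allowed chain components, this is also necessary unless NP = RP.

The bound in Proposition 1 has high degree, and we have not tested the walk experimentally. For a single DAG, Wang (2026) samples in $O(n^2\log n)$ operations at fixed accuracy, and it is open whether this extends to block graphs. It is also open whether a similar polytope exists for equivalence classes with hidden confounders.

## A Appendix

We use standard facts about a connected chordal graph on $n$ vertices (Blair & Peyton, 1993). Any vertex can start a perfect ordering. There are at most $n$ maximal cliques, and they can be listed in polynomial time. They can be arranged in a *clique tree*, in which the cliques containing any given vertex form a subtree.

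**Lemma 1.** *Let $v_0,\dots,v_j$ be an induced path. If $v_0$ precedes $v_1$ in a perfect ordering, then $v_0,\dots,v_j$ appear in this order.*

*Proof.* If $v_{i-1}$ precedes $v_i$, then $v_i$ precedes $v_{i+1}$, since otherwise $v_i$ would be the last of the three. ∎

### Proof of Theorem 2

**One part.** Fix a part and a vertex $r$ in it. The blocks of the part form a tree structure, which we root at $r$. Each $v\ne r$ lies in exactly one block in which it is not the vertex closest to $r$. Call that closest vertex $g(v)$, and call the remaining vertices of that block the *siblings* of $v$. Every other neighbour $u$ of $v$ has $g(u)=v$, and we call it a *child* of $v$. All neighbours of $r$ are children.

Since blocks are complete, the neighbours of $v$ that are not children form a clique. Also, $v,g(v),g(g(v)),\dots,r$ is a shortest path, and hence is induced.

*Claim A. An ordering of the part is perfect and starts at $r$ if and only if $g(v)$ precedes $v$ for all $v\ne r$.*

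Necessity is Lemma 1 applied to these shortest paths. Conversely, if each $g(v)$ precedes $v$, then $r$ is first. No earlier neighbour of a vertex is its child, so its earlier neighbours form a clique.

Given $z$, define $y_r=0$ and $y_v=z_v-z_{g(v)}$ for $v\neq r$. For a neighbour $u$ of $v$,

$$z_v-z_u=\begin{cases}y_v&\text{if }u=g(v),\\ y_v-y_u&\text{if }u\text{ is a sibling of }v,\\ -y_u&\text{if }u\text{ is a child of }v.\end{cases}\tag{2}$$

*Claim B. The function $z$ satisfies (Q2) and attains its minimum at $r$ if and only if $y_{g(v)}\le y_v$ for all $v\ne r$. In that case $\max_{u\in N[v]}(z_v-z_u)=y_v$.*

Suppose $z$ satisfies (Q2) and is minimal at $r$. Along a shortest path from $r$ the first increment of $z$ is nonnegative, and (Q2) makes the increments non-decreasing. This gives the inequalities.

Conversely, the inequalities imply $y\ge0$, so $z$ is minimal at $r$. By (2), $z_v-z_u\le y_v$ for every $u\in N[v]$. Equality holds for $u=g(v)$, or for $u=v$ when $v=r$. Moreover, $z_v-z_u\le-y_v$ when $u$ is a child. In an induced path $u-v-w$, at least one of $u,w$ is a child of $v$. Thus $(z_v-z_u)+(z_v-z_w)\le y_v-y_v=0$, which is (Q2).

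**All parts.** For a choice $\mathbf r=(r_\tau)$ of one root per part, let $\Lambda_{\mathbf r}$ be the linear map

$$(s,z)\mapsto t,\qquad t_v=s_\tau+y_v\quad(v\in\tau).$$

It has an integer matrix. So does its inverse, because $s_\tau=t_{r_\tau}$ and $z$ is recovered by summing the $y_v$ along paths and subtracting the value at the base vertex. Hence its determinant is $\pm1$.

For $\pi\in ord(G)$, let $\mathbf r$ list the first vertices of the parts, and set $Q_\pi=\Lambda_{\mathbf r}^{-1}(\Delta_\pi)$. By Claims A and B, the points of $Q_\pi$ satisfy (Q2), and $\Psi=\Lambda_{\mathbf r}$ on $Q_\pi$. Then (Q1) follows from (O1). If $u\to v$ is required, then $u$ is not a child of $v$ and $y_u\le y_v$, so (2) gives (Q3). Thus $Q_\pi\subseteq Q(G)$. The interiors of these simplices are disjoint, because their images under $\Psi$ are.

Now take $(s,z)\in Q(G)$ whose image under every $\Lambda_{\mathbf r}$ has distinct coordinates. This excludes only finitely many hyperplanes. Let $r_\tau$ minimize $z$ on $\tau$. By Claim B, $t=\Psi(s,z)$ equals $\Lambda_{\mathbf r}(s,z)$, and $t\in[0,1]^X$ by (Q1).

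Let $\pi$ sort $t$. It satisfies (O2) by Claims A and B. It satisfies (O1) by (Q1), since $s_\sigma$ is the least time in $\sigma$. If $u\to v$ is required, then $u$ is not a child of $v$, as otherwise $z_v-z_u=-y_u<0$. In the other two cases of (2) we have $y_u\le y_v$, so (O3) holds. Therefore $\pi\in ord(G)$ and $(s,z)\in Q_\pi$.

Finally, $Q(G)$ is convex with nonempty interior, so the points just considered are dense in it. The finitely many closed simplices $Q_\pi$ therefore cover it. ∎

### Proof of Proposition 1

We use two known results. First, let $K$ be a convex body of diameter at most $d$ in some norm, and let $S_1,S_2\subseteq K$ be measurable sets at distance at least $\rho$ in that norm. Then (Dyer & Frieze, 1991; Lovász & Simonovits, 1993)

$$\operatorname{vol}\big(K\setminus(S_1\cup S_2)\big)\ge\frac{2\rho}{d}\min(\operatorname{vol}S_1,\operatorname{vol}S_2).\tag{3}$$

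Second, a lazy symmetric chain on $T$ states with conductance $\Phi$ reaches distance $\delta$ from uniform within $\lceil2\Phi^{-2}\log(T/\delta)\rceil$ steps. From the worst start it needs at least $1/(4\Phi)$ steps to reach distance $1/4$ (Levin & Peres, 2017).

Let $\|(s,z)\|$ be the maximum of all $|s_\tau|$ and of all $|z_u-z_v|$ over edges $uv$ of the parts. This is a norm, since the parts are connected and $z$ vanishes at their base vertices. By (Q1), $Q(G)$ lies in the unit ball, so its diameter is at most $2$. Also,

$$\|\Psi(p)-\Psi(p')\|_\infty\le2\|p-p'\|.$$

Let $A\subseteq ord(G)$ with $0<|A|\le|ord(G)|/2$. Let $\partial A$ be the set of pairs $(\pi,\pi')\in A\times(ord(G)\setminus A)$ that differ by one swap. A point of $\Delta_\pi$ has $n-1$ *gaps* between consecutive coordinates, one for each possible swap. Fix $\eta>0$, and call a gap *small* if it is at most $\eta$.

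Let $E_1$ consist of the points of the simplices $\Delta_\pi$, $\pi\in A$, that have at most one small gap and no small gap corresponding to a pair in $\partial A$. Let $E_2$ be the union of the $\Delta_{\pi'}$ with $\pi'\in ord(G)\setminus A$.

Suppose $t\in E_1$ and $t'\in E_2$, with orderings $\pi$ and $\pi'$, satisfy $\|t-t'\|_\infty\le\eta/2$. Any two features ordered differently by $\pi$ and $\pi'$ have $t$-values within $\eta$. They must then be the two ends of the unique small gap. Hence $(\pi,\pi')\in\partial A$ corresponds to a small gap, a contradiction. So the sets $S_i=Q(G)\cap\Psi^{-1}(E_i)$ are at distance at least $\eta/4$.

A given gap is small on a fraction $1-(1-\eta)^n\le n\eta$ of a simplex. Two given gaps are both small on a fraction $O(\eta^2)$. Since $\Psi$ preserves volume by Theorem 2, inequality (3) gives

$$n\eta\,|\partial A|+O(\eta^2)\ge\frac\eta4\big(|A|-O(\eta)\big),$$

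with implied constants independent of $\eta$. Letting $\eta\to0$ yields $|\partial A|\ge|A|/(4n)$. Each swap has probability $1/(2(n-1))$, so $\Phi\ge1/(8n^2)$. The bound follows because there are at most $n!$ states. ∎

### Proof of Proposition 2

Let $H$ be the graph, $V$ its set of $n$ vertices, and $R$ the prescribed arcs. For $D\subseteq V$, let $N(D)$ be the set of vertices outside $D$ with a neighbour in $D$. We need the following observation.

(∗) *Consider a perfect ordering of an induced subgraph containing a connected set $D$ and a vertex $v\in N(D)$. If $v$ precedes all its neighbours in $D$, then $v$ is adjacent to the first vertex of $D$, and so precedes all of $D$.*

Indeed, take a shortest path within $D\cup\{v\}$ from $v$ to the first vertex of $D$. It is increasing by Lemma 1, so it has length one.

**Subproblems.** A *piece* is either $V$ or a connected component of $H-K$ for a maximal clique $K$. There are at most $n^2+1$ pieces, and $N(D)$ is a clique for each piece $D$. Let $\Pi(D)$ be the set of orderings of $D$ that respect the arcs of $R$ inside $D$ and are perfect on $N(D)\cup D$ when $N(D)$ is placed first. Our target is $\Pi(V)$.

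Call a maximal clique $K$ *admissible* for $D$ if $N(D)\subsetneq K\subseteq N(D)\cup D$ and no arc of $R$ goes from $D\setminus K$ to $K\cap D$. The components $D_1,\dots,D_j$ of $D\setminus K$ are then smaller pieces. Let $\Pi_K(D)$ consist of the orderings in $\Pi(D)$ in which each vertex of $K\cap D$ precedes its neighbours in $D\setminus K$.

Define a DAG $P_K$ on $D$ as follows. Keep the arcs of $R$ inside $K\cap D$, arrange each $D_i$ as a directed path, and add arcs from $N(D_i)\cap D$ to the start of that path. Refilling the positions of each path with an ordering of $D_i$ gives a bijection

$$topos(P_K)\times\prod_i\Pi(D_i)\longrightarrow\Pi_K(D).\tag{4}$$

The result is perfect because a vertex of $K$ has earlier neighbours only in $K$, while a vertex of $D_i$ has exactly the earlier neighbours used to define $\Pi(D_i)$. It respects $R$ by admissibility. The map is onto by (∗).

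**Removing overlaps.** For $\pi\in\Pi(D)$, start with the clique $N(D)$, scan $\pi$, and add each vertex that is adjacent to all vertices chosen so far. Call the result $K(\pi)$. By (∗) it contains the first vertex of $D$, all of whose neighbours are in $N(D)\cup D$. So it is a maximal clique of $H$.

Suppose a rejected vertex $u$ precedes a neighbour $v\in K(\pi)$. Some $w\in K(\pi)$ before $u$ is not adjacent to $u$. Then $u-v-w$ is an induced path with $v$ last, which is impossible. Hence $K(\pi)$ is admissible and $\pi\in\Pi_{K(\pi)}(D)$.

For $\pi\in\Pi_K(D)$, we claim that $K(\pi)=K$ if and only if, for every $i$, some vertex of $K\setminus N(D_i)$ lies in $N(D)$ or precedes all of $D_i$. If this condition holds, induction along the scan shows that all of $K$ is chosen and all of each $D_i$ is rejected. Conversely, if $K(\pi)=K$, the first vertex of $D_i$ is non-adjacent to some earlier vertex of $K$. By (∗), that vertex is outside $N(D_i)$.

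The condition depends only on the first factor in (4). Call an element of $topos(P_K)$ *accepted* if it satisfies the condition, and let $p_K$ be the accepted fraction. Writing $m_K=|\Pi_K(D)|$ and summing over admissible cliques, we obtain

$$|\Pi(D)|=\sum_Kp_Km_K,\qquad m_K=|topos(P_K)|\prod_i|\Pi(D_i)|,\qquad\sum_Km_K\le n\,|\Pi(D)|.\tag{5}$$

**Counting.** Topological orderings of a DAG have an FPRAS (Dyer et al., 1991) and an almost uniform sampler (Bubley & Dyer, 1999). Given $0<\gamma<1$, estimate every $|topos(P_K)|$ within a factor $\exp(\gamma)$, and every $p_K$ by a nonnegative number within additive error $\gamma/(2n)$.

By the last inequality in (5), the errors in the $p_K$ change the first sum by a factor of at most $\exp(\gamma)$. Since $\sum_i|D_i|\le|D|-1$, induction shows that evaluating (5) from small pieces to large ones estimates $|\Pi(D)|$ within a factor $\exp(2\gamma|D|)$. Taking $\gamma$ of order $\varepsilon/n$ gives an FPRAS.

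**Sampling.** Choose $K$ with probability proportional to $m_K$, and then a uniform element of $topos(P_K)$. Repeat both choices until that element is accepted. Then fill in the $D_i$ recursively.

By (4), the output is uniform. By (5), each trial succeeds with probability at least $1/n$. There are at most $n$ recursive calls, since each places a nonempty set $K\cap D$. We can therefore stop each call after $O(n\log(n/\delta))$ trials, use the estimated $m_K$, and use almost uniform topological orderings. With all accuracies polynomially small in $\delta/n$, the total variation error is at most $\delta$.

**Exact counting.** Membership in #P is clear. Counting the linear extensions of a poset $P$ of height two is #P-complete (Dittmer & Pak, 2018). Form a clique from the minimal elements of $P$ and a new vertex $r$, and join each other element to the elements below it. This graph is connected and chordal. Say it has $n$ vertices, and let $a_i$ count its perfect orderings with $r$ in position $i$. When $r$ is first, an ordering is perfect exactly when every non-minimal element follows its neighbours. So $a_1$ is the number of linear extensions of $P$.

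Attach $j$ new leaves to $r$. In a perfect ordering, either they all follow $r$, or exactly one precedes $r$. In the second case $r$ precedes all its other neighbours, and hence all remaining vertices by Lemma 1. The number of perfect orderings, divided by $j!$, is therefore

$$\sum_{i=1}^na_i\binom{n-i+j}{n-i}+a_1\binom{n+j-2}{n-1}.$$

This is a polynomial in $j$ of degree $n-1$ with leading coefficient $2a_1/(n-1)!$. Interpolation recovers $a_1$. ∎

### Proof of Theorem 3

**Orderings when $k=0$.** Replace each terminal part by a complete graph and drop its required arcs. All parts of the resulting system $G'$ are block graphs. Proposition 1 samples $ord(G')$, starting from a topological ordering of $C$. Theorem 2 and the FPRAS for the volume of a full-dimensional polytope (Dyer et al., 1991) estimate $|ord(G')|$.

Permuting a terminal part within its positions preserves membership in $ord(G')$. So a uniform element of $ord(G)$ is obtained by refilling those positions with a uniform perfect ordering that respects $R$. If $c_\tau$ is the number of such orderings of $\tau$, then

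$$|ord(G)|=|ord(G')|\prod_{\tau\text{ terminal}}\frac{c_\tau}{|\tau|!}.$$

Proposition 2 supplies both the samples and the estimates of $c_\tau$.

**Orderings for general $k$.** Partition $ord(G)$ by the orientation $O$ that an ordering induces on the $k$ edges. Discard $O$ if it contradicts $R$ or contains a v-structure. Otherwise delete the $k$ edges. Since we delete the edges of whole blocks, each non-terminal part $\tau$ splits into connected induced block graphs $\tau'$. Give each of them the parents of $\tau$, and keep the required arcs on surviving edges. For every $u\to v$ in $O$ with $v\in\tau'$, add $u$ to $pa(\tau')$ and require $v\to w$ for all neighbours $w$ of $v$ in $\tau'$.

These new constraints are necessary. The edges $uv$ and $vw$ lie in different blocks, so $u-v-w$ is induced and $v$ must precede $w$. By Lemma 1, $v$ is then first in $\tau'$, so $u$ precedes all of $\tau'$. They are also sufficient. They force the orientation $O$, and they enforce (O2) on induced paths with at most one deleted edge. Paths with two deleted edges were checked at the start.

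The orderings inducing $O$ thus form a chain system whose non-terminal parts are block graphs. It has an ordering exactly when the parent relation between parts is acyclic and every part has a perfect ordering that respects its required arcs. For a block graph we test this, and find an ordering, by trying each root in Claim A. For an original terminal part, $C$ provides one.

Now apply the case $k=0$ to each of these at most $2^k$ systems. To count, add the estimates. To sample, choose a system in proportion to its estimate and sample from it.

**Conditional sampling.** For an entity $y$, let $f_\tau(y_\tau\mid y_{pa(\tau)})$ be the product of the tables of the features in the chain component $\tau$. This is a probability distribution in $y_\tau$, and $\Pr[y]=\prod_\tau f_\tau$. Let $S$ be a prefix of a compatible ordering. If $S$ meets $\tau$, then $pa(\tau)\subseteq S$ by (O1). So the probability under $f_\tau$ of agreeing with $e$ on $S\cap\tau$ does not depend on any unfixed feature. Therefore

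$$\Pr[y\mid y_S=e_S]=\prod_\tau f_\tau\big(y_\tau\mid y_{pa(\tau)},\;y_{S\cap\tau}=e_{S\cap\tau}\big),\tag{6}$$

and we can sample the components one at a time, parents first.

Within $\tau$, fix the values of $pa(\tau)$ and of $S\cap\tau$, and eliminate the variables in reverse topological order of $C$. Every factor is supported on a clique of $\tau$. When $v$ is eliminated, its remaining neighbours are its parents in $\tau$, which form a clique. So no factor is larger than an input table, and sampling back through the eliminations takes polynomial time.

**The estimate.** Draw $\pi$ with total variation error at most $\varepsilon/4$. Draw entities $y$ and $y'$ from (6), for $S=\pi_{<x}\cup\{x\}$ and $S=\pi_{<x}$ respectively. The variable $M(y)-M(y')$ lies in $[-1,1]$, and its mean is within $\varepsilon/2$ of the ASV. By Hoeffding's inequality, the average of $O(\varepsilon^{-2}\log(2/\delta))$ independent copies is within $\varepsilon$ of the ASV with probability $1-\delta$. ∎

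### Proof of Theorem 4

**Step 1: locating the obstruction.** Take a clique tree of $H$. If all adjacent cliques shared only one vertex, any two maximal cliques would share at most one, and $H$ would have no induced diamond. So there are adjacent cliques $K,K'$ whose intersection $S$ has size $\ell\ge2$.

Choose $a\in K\setminus K'$ and $b\in K'\setminus K$, and put $W=S\cup\{a,b\}$. There are no edges between $K\setminus K'$ and $K'\setminus K$. Some perfect ordering of $H$ begins with $W$. To obtain one, list $S,a,b$, then the rest of $K\cup K'$, and then the new vertices of each further clique while moving outwards in the tree.

Let $F(\alpha,\beta)$ be the volume of the time vectors in $[0,1]^{V(H)}$ that sort into a perfect ordering and satisfy $t_a\le\alpha$ and $t_b\le\beta$. For $W$ alone this volume is $F_0(\alpha,\beta)$, and all times in $W$ are then at most $\mu=\max(\alpha,\beta)$.

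Let $h=|V(H)|$. With probability at least $1-h\mu$, independent uniform times for the other vertices all exceed $\mu$. In that case perfection depends only on their relative order, and it holds for a fixed fraction $\kappa>0$ of those orders. Hence

$$|F(\alpha,\beta)-\kappa F_0(\alpha,\beta)|\le h\max(\alpha,\beta)\,F_0(\alpha,\beta).\tag{7}$$

**Step 2: a weight with two states.** For a positive integer $q$, define on $[0,1]^2$

$$g(\alpha,\beta)=\alpha\beta\,F(\alpha,\beta)F(\beta,\alpha)\,(1-\alpha)^q(1-\beta)^q.$$

This function is continuous and symmetric, and it vanishes on the boundary of the square. We claim that for large $q$ it has no maximizer on the diagonal.

By (7) and homogeneity, for fixed $\alpha,\beta$ and $q\to\infty$,

$$q^{2\ell+6}g(\alpha/q,\beta/q)\longrightarrow g_\infty(\alpha,\beta)=\kappa^2\alpha\beta\,F_0(\alpha,\beta)^2\exp(-\alpha-\beta).$$

On the diagonal, the left side is at most $(\kappa+h\alpha/q)^2\alpha^2F_0(\alpha,\alpha)^2\exp(-2\alpha)$. This bound converges to $g_\infty(\alpha,\alpha)$ uniformly over $\alpha\ge0$. Let $\alpha_0$ maximize $g_\infty(\alpha,\alpha)$. By (1),

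$$\frac{g_\infty\big(\alpha_0(1+u),\alpha_0(1-u)\big)}{g_\infty(\alpha_0,\alpha_0)}=1+\big((\ell-1)(\ell+2)-1\big)u^2+O(u^3).$$

Since $\ell\ge2$, this exceeds $1$ for small $u>0$, which proves the claim.

Fix such a $q$, and let $g_*=\max g$. The maximizers form a compact subset of the open square that avoids the diagonal. Let $d>0$ be the minimum of $|\log(\alpha/\beta)|$ over them. Choose a maximizer $(\alpha_*,\beta_*)$ with $\log(\alpha_*/\beta_*)=d$.

**Step 3: the construction.** Let $\Gamma$ be a cubic graph on $m$ vertices. For $\sigma\in\{+,-\}^m$, let $U(\sigma)$ count the edges whose ends have the same sign, and let $U_*=\min_\sigma U(\sigma)$. There is a constant $\theta\in(0,1)$ such that estimating $U_*$ within $3\theta m$ is NP-hard (Berman & Karpinski, 1999).

Let $L\ge3$ and $J\ge1$ be integer constants, chosen below. For every vertex $i$ of $\Gamma$, create features $A_i$ and $B_i$, together with:

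- $LJ$ copies of $H$ with arcs $a\to A_i$ and $b\to B_i$;
- $LJ$ copies of $H$ with arcs $a\to B_i$ and $b\to A_i$;
- for each of $A_i$ and $B_i$, another $(L-3)J$ parents and $qLJ$ children, all of degree one.

For every edge $ij$ of $\Gamma$, create $2J$ common parents of $A_i$ and $B_j$, and $2J$ common parents of $B_i$ and $A_j$. Orient each copy of $H$ along a perfect ordering. The resulting DAG $C$ has bounded degree and $n=O(m)$ features.

The parents of each $A_i$ or $B_i$ are pairwise non-adjacent, so all arcs entering it lie in v-structures and cannot be reversed. Reversing an arc to one of its children would create a new v-structure. Each copy of $H$ can be reoriented along any perfect ordering, so all its edges are reversible. Hence the chain components are the copies of $H$ and single vertices.

The ratio $Z=|ord(C)|/n!$ is the probability that independent uniform times sort into a compatible ordering. Condition on the times $\alpha_i,\beta_i$ of $A_i,B_i$. Each copy of $H$ contributes a factor $F(\alpha_i,\beta_i)$ or $F(\beta_i,\alpha_i)$. A degree-one parent of $A_i$ contributes $\alpha_i$, and a child contributes $1-\alpha_i$. A common parent of $A_i$ and $B_j$ contributes $\min(\alpha_i,\beta_j)$. The other features behave symmetrically.

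Since $\min(\alpha,\beta)^2=\alpha\beta\exp(-|\log(\alpha/\beta)|)$ and $\Gamma$ is cubic, we get $Z=\int_{[0,1]^{2m}} f^J$, where

$$f=\prod_ig(\alpha_i,\beta_i)^L\cdot\exp\Big(-\sum_{ij\in E(\Gamma)}c_{ij}\Big),\qquad c_{ij}=\Big|\log\frac{\alpha_i}{\beta_j}\Big|+\Big|\log\frac{\beta_i}{\alpha_j}\Big|.$$

Let $Z(\sigma)$ be the part of the integral in which $\alpha_i-\beta_i$ has sign $\sigma_i$ for every $i$.

**Step 4: estimating $Z(\sigma)$.** Put $d_i=\log(\alpha_i/\beta_i)$, and call $i$ *weak* if $|d_i|\le(1-\theta)d$. By compactness there is $\xi>0$ such that $g(\alpha_i,\beta_i)\le g_*\exp(-\xi)$ whenever $i$ is weak. Choose $L\ge3$ with $L\xi\ge6d$.

The triangle inequality gives $c_{ij}\ge|d_i+d_j|$. So an edge between two non-weak vertices of the same sign has $c_{ij}\ge2(1-\theta)d$. A weak vertex loses a factor of at least $\exp(6d)$ relative to $g_*^L$, which pays for its three edges. Therefore

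$$Z(\sigma)\le g_*^{LJm}\exp\big(-2Jd(1-\theta)U(\sigma)\big).\tag{8}$$

For a lower bound, set $(\alpha_i,\beta_i)$ to $(\alpha_*,\beta_*)$ or $(\beta_*,\alpha_*)$ according to $\sigma_i$. At this point $f=g_*^{Lm}\exp(-2dU(\sigma))$.

The function $\log f$ is a sum of $5m/2$ vertex and edge terms, each continuous near this point. Choose a square around $(\alpha_*,\beta_*)$ that avoids the diagonal. Make it so small that each term changes by at most $2\theta d/5$ while every pair $(\alpha_i,\beta_i)$ moves within this square or its mirror image. Its area $\lambda>0$ does not depend on $J$ or $\Gamma$. Integrating over these squares,

$$Z(\sigma)\ge\lambda^mg_*^{LJm}\exp\big(-Jd\,(2U(\sigma)+\theta m)\big).\tag{9}$$

Choose $J$ with $\exp(-2Jd\theta)<\lambda\varepsilon/4$. Apply (8) to $\sigma$ and (9) to an optimal sign vector, and use $U(\sigma)\le3m/2$. If $U(\sigma)\ge U_*+3\theta m$, then

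$$\frac{Z(\sigma)}Z\le\lambda^{-m}\exp\Big(-Jd\,\big[2(U(\sigma)-U_*)-4\theta m\big]\Big)<\Big(\frac\varepsilon4\Big)^m.\tag{10}$$

**Step 5: item 1.** Let $\eta=\varepsilon/6$. Choose any tables in which every feature equals $1$ with conditional probability in $(0,\eta]$. (Almost all such tables are faithful to the graph (Meek, 1995), so the argument does not rely on degenerate distributions.) Let $e$ be the all-ones entity, and let $M_i$ output $1$ if $A_i$ and $B_i$ have the same value and $0$ otherwise.

By (6), if a prefix omits $A_i$ or $B_i$, the omitted feature has conditional probability at most $\eta$ of being $1$. Thus $\nu\ge1-2\eta$ on prefixes containing neither feature, $\nu\le\eta$ on those containing exactly one, and $\nu=1$ on those containing both. If $p$ is the probability that $A_i$ follows $B_i$, it follows that

$$\big|\phi^{[C]}_{M_i,e}(A_i)-(2p-1)\big|\le3\eta=\varepsilon/2.$$

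Suppose we have an estimate of this ASV with error at most $1-\varepsilon$. If the estimate is nonnegative, then $p\ge\varepsilon/4$. Otherwise $1-p\ge\varepsilon/4$. In both cases we have found a relative order of $A_i$ and $B_i$ with probability at least $\varepsilon/4$.

Add an arc between $A_i$ and $B_i$ in that direction. The parents of its head remain pairwise non-adjacent, so the new arc is not reversible and the chain components are unchanged. The new compatible orderings are exactly the old ones that respect this arc.

Repeat for $i=1,\dots,m$, each time on the current DAG. The resulting sign vector satisfies $Z(\sigma)/Z\ge(\varepsilon/4)^m$. By (10), $U(\sigma)$ is within $3\theta m$ of $U_*$. Taking medians of repeated estimates makes all $m$ answers accurate with high probability. Hence NP ⊆ BPP, which implies NP = RP.

**Step 6: item 2.** Take $\varepsilon=1/2$, so that our choice of $J$ gives $\log(2/\lambda)<2Jd\theta$. Summing (8) over all $\sigma$, and applying (9) to an optimal one, gives

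$$\Big|\frac{LJm\log g_*-\log Z}{2Jd}-U_*\Big|\le\frac52\theta m.$$

Since $n=O(m)$, for small enough $c>0$ an estimate of $Z$ within a factor $\exp(cn)$ determines $U_*$ within $3\theta m$. Fixed rational approximations of the constants $\log g_*$ and $d$ suffice for this computation.

**Step 7: item 3.** Take a single pair $A,B$ with $J$ copies of $H$ attached in each of the two ways. Give each of $A$ and $B$ another $J$ parents and $qJ$ children of degree one. Let $J$ grow, so that $n=\Theta(J)$. There are $n!\iint g^J$ compatible orderings, and by the symmetry of $g$ half of them have $A$ before $B$.

The walk can leave this half only from an ordering in which $A$ immediately precedes $B$. Merging the two features shows that there are $(n-1)!\int_0^1g(\alpha,\alpha)^J\,d\alpha$ such orderings. By Step 2, on a set of positive area $g$ exceeds its maximum on the diagonal by a fixed factor greater than one. So these orderings form a fraction $\exp(-\Omega(J))$ of the total. The conductance is therefore $\exp(-\Omega(n))$, and the mixing time is $\exp(\Omega(n))$. ∎

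### Proof of Theorem 1

If every graph in $\mathcal H$ is a block graph, apply Proposition 1 and Theorem 3 with $k=0$. Otherwise apply Theorem 4 to a member of $\mathcal H$ that is not a block graph. ∎
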